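# Near-Pareto Optimality of $b$-Min-Sep Subsampling for BandMF at Low Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sampling scheme amplifies the privacy of BandMF the most. Let the strategy matrix be non-negative Toeplitz with $w$ bands, let each example be used $K\ge4$ times on average in $n$ iterations, and call $\lambda=wK/n\le1$ the load. We show that $b$-min-sep subsampling is nearly optimal when the load is small.

First, take $b$ of order $w/\sqrt\lambda$ and shrink the batches by a factor $1-O(\sqrt\lambda)$. Then $b$-min-sep is at least as private as Poisson and cyclic Poisson subsampling, at every noise level and every $\varepsilon$. With a further factor $1-2\zeta$, the same holds against every sampler that always places an example in at least $(1-\zeta)K$ distinct time cells of length about $w/\sqrt\lambda$, up to an additive $e^{\varepsilon-\zeta^2K/2}$ in $\delta$.

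Second, suppose that $bK/n\to0$, the noise multiplier is bounded below, and an explicit privacy parameter has a finite positive limit. Then the privacy curve of $b$-min-sep converges to a Gaussian curve. No sampler that reliably uses each example about $K$ times, away from the ends of training, does better in the limit, even in the multi-attribution setting. The proof includes an asymptotically tight, fully adaptive composition theorem for amplified correlated noise.

## 1 Introduction

Private training gains accuracy from random batches, which amplify privacy, and from correlated noise, which partly cancels over time. BandMF is the correlated-noise mechanism that combines most readily with random batches. A growing list of samplers has been designed for it: cyclic Poisson, balls-in-bins, $b$-min-sep, and several forms of random allocation.

Dong and Ganesh [DG26] introduced $b$-min-sep subsampling and argued that it Pareto dominates the earlier schemes. Their argument compares it with cyclic Poisson as the noise tends to zero and to infinity, and interpolates between these limits. McKenna and Ganesh [MG26] then asked which sampler minimizes the noise of BandMF. A numerical accountant can compare two given samplers, but it cannot exclude a better one.

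We answer this question up to lower-order terms, for non-negative banded Toeplitz matrices, when there are many epochs and the band is short compared with an epoch. Our first theorem holds at a finite horizon and compares entire privacy curves at all noise levels. It shows that $b$-min-sep with slightly smaller batches matches every sampler whose participations are spread out in time, up to an error exponentially small in the number of epochs. Against cyclic Poisson there is no error term. We also show that the comparison with cyclic Poisson is false at equal batch sizes.

Our second theorem is asymptotic and needs the noise multiplier to be bounded below. In return, the competing sampler may cluster participations arbitrarily, the batch sizes are equal, and the optimal curve has a closed form. The theorem also covers examples shared between users, where it shows that coordinating the sampling of those examples gains nothing in the limit.

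## 2 Background

### 2.1 Differential Privacy

We use the zero-out adjacency: one dataset is obtained from the other by setting the gradients of one example to zero. The hockey-stick divergence is $H_\gamma(P,Q)=\sup_E\{P(E)-\gamma Q(E)\}$. For $\varepsilon\ge0$, the *privacy curve* $\delta(\varepsilon)$ of a mechanism is the supremum of $H_{e^\varepsilon}$ over its output distributions on adjacent datasets, in both orders.

Let $\Phi$ be the standard normal distribution function. The curve of $\mu$-Gaussian DP [DRS22] is
$$\delta^{\rm G}_\mu(\varepsilon)=\sup_{0<u<1}\big\{\Phi(\Phi^{-1}(u)+\mu)-e^\varepsilon u\big\}.$$

### 2.2 BandMF

BandMF releases the $n$ sums of clipped gradients with noise $\mathbf C^{-1}\mathbf Z$ added, where $\mathbf Z$ has independent $\mathcal N(0,\sigma^2)$ entries. The clip norm is $1$ unless stated otherwise.

Throughout, $\mathbf C_{ij}=c_{i-j}$, where $c_i\ge0$, $c_0>0$, $\sum_ic_i^2=1$, and $c_i=0$ outside $0\le i<w$. We write $w$ for the number of bands and reserve $b$ for the separation parameter. Define
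$$G_\tau=\sum_ic_ic_{i+\tau},\qquad \chi(s)=\sum_{\tau\in\mathbb Z}\big(e^{s^2G_\tau}-1\big).$$
Then $0\le G_\tau\le G_0=1$, and $G_\tau=0$ for $|\tau|\ge w$.

### 2.3 Samplers and Amplification

A *sampler* draws the batches independently of the noise and of the contents of the examples. The batches are not released. Let $\mathbf x\in\{0,1\}^n$ be the participation vector of an example, put $s=1/\sigma$, and let
$$P=\text{law of } s\mathbf C\mathbf x+\mathbf z,\qquad Q=\text{law of }\mathbf z\sim\mathcal N(0,\mathbf I).\tag{1}$$
For any sampler, $\delta(\varepsilon)\ge\max\{H_{e^\varepsilon}(P,Q),H_{e^\varepsilon}(Q,P)\}$. To see this, give the example gradient $1$ and all others gradient $0$. Equality holds when the examples are sampled independently and identically, even for adaptive vector-valued gradients [CGST24, Lemma 4.5].

We write $p_0$ for the participation rate, $K=np_0$ for the number of epochs, and $\lambda=wp_0$ for the *load*. Two samplers recur below.

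- *Cyclic Poisson* assigns each example a residue class modulo $w$, possibly a secret random one. It samples the example with probability $\lambda$ in each iteration of that class.
- *$b$-min-sep* samples an available example with probability $p$ and then makes it unavailable for $b-1$ iterations. We use the warm start of [DG26], a random initial delay that makes the rate $p/(1+(b-1)p)$ in every iteration.

### 2.4 A Gaussian Comparison

Kahane's inequality [Kah85; RV14, Theorem 2.1] concerns centered Gaussian vectors with $\mathbb EX_aX_{a'}\le\mathbb EY_aY_{a'}$ for all indices $a,a'$. For weights $\pi_a\ge0$ and convex $F$ of polynomial growth, it states that
$$\mathbb EF\Big(\sum_a\pi_ae^{X_a-\mathbb EX_a^2/2}\Big)\le\mathbb EF\Big(\sum_a\pi_ae^{Y_a-\mathbb EY_a^2/2}\Big).$$
Taking $F(z)=(z-\gamma)_+$ and $F(z)=(1-\gamma z)_+$ gives the following.

**Lemma 2.1.** *Let $\pi$ be a distribution on a finite set, and suppose that $\langle u'_a,u'_{a'}\rangle\le\langle u_a,u_{a'}\rangle$ for all $a,a'$. Then, in either order, the hockey-stick divergence between $\sum_a\pi_a\mathcal N(u'_a,\mathbf I)$ and $\mathcal N(0,\mathbf I)$ is at most that between $\sum_a\pi_a\mathcal N(u_a,\mathbf I)$ and $\mathcal N(0,\mathbf I)$.*

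## 3 Past Work and Our Contributions

**Samplers for BandMF:** Cyclic Poisson is due to [CGM+23], balls-in-bins for correlated noise to [CGH+25], and $b$-min-sep to [DG26]. Variants with a fixed participation count appear in [MG26]. These papers and [SK26] give accountants for particular samplers. They do not bound what other samplers could achieve at a given noise level.

**Independent noise:** Dong and Özgür [DÖ26] study the best sampler for DP-SGD and advocate fixing the participation count. In that setting one may permute the iterations freely, a symmetry that correlated noise destroys. For DP-SGD, the Gaussian limit with $\mu^2=np_0^2(e^{1/\sigma^2}-1)$ is due to [BDLS20]; see [vDE26] for random allocation.

**Fully adaptive composition:** Privacy filters are known for Rényi DP [FZ21] and for Gaussian DP [KTH23]. The closest result to ours is the approximate Gaussian filter of [TKRH26] for Poisson-subsampled steps with independent noise.

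**Our contributions:** All results concern the matrices of Section 2.2.

- In Section 4 we bound the privacy curve of $b$-min-sep by that of an arbitrary sampler, at every noise level. The bound depends only on how many time cells the sampler occupies.
- In Section 5 we prove a composition theorem for small $bp$ and bounded signal-to-noise ratio $s$. Each participation adds $p\chi(s)$ to $\mu^2$, even when examples choose $p$ and $s$ adaptively and in secret.
- In Section 6 we prove a matching asymptotic lower bound for every sampler that reliably uses each example about $K$ times, at both the example level and the user level.

We do not determine the optimal sampler at constant load or with few epochs. Outside the regime of Section 6, we also leave open whether clustering participations can help.

## 4 Comparing Privacy Curves at Every Noise Level

Fix an integer $L\ge1$ and let $N=\lfloor(n-w)/L\rfloor$. Divide the first $NL$ iterations into $N$ consecutive *cells* of length $L$. Let $O(\mathbf x)$ be the number of cells in which $\mathbf x$ has a participation.

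**Theorem 4.1.** *Assume $N\ge1+L/w$ and let $q\in(0,1)$. Let $\mathbf x$ be the participation vector of an example under any sampler $X$. Suppose that $\mathbf x$ can be coupled with $Z\sim\mathrm{Binom}(N,q)$ so that $Z\le O(\mathbf x)$ except with probability $\beta$. Put*
$$\Lambda=L+2w,\qquad b=2\Lambda,\qquad p=\frac{q}{(1+q)\Lambda}.$$
*Then $b$-min-sep with these parameters has rate at least $q/((1+3q)\Lambda)$. With the same $n$, $\mathbf C$ and $\sigma$ for both samplers,*
$$\delta_{\rm bMS}(\varepsilon)\le\delta_X(\varepsilon)+e^\varepsilon\beta\qquad\text{for all }\sigma>0,\ \varepsilon\ge0.$$

We prove this by placing a product mechanism between the two samplers. Let $\ell=L+w$. A *block* is a standard Gaussian vector in $\mathbb R^\Lambda$ to which, with probability $q$, we add $s(c_0,\dots,c_{w-1})$ at a uniformly random offset in $\{0,\dots,\ell-1\}$. Let $P_m$ be the law of $m$ independent blocks, and let $Q_m$ be the corresponding pure noise.

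**Lemma 4.2.** *Both $H_{e^\varepsilon}(P_N,Q_N)$ and $H_{e^\varepsilon}(Q_N,P_N)$ are at most $\delta_X(\varepsilon)+e^\varepsilon\beta$.*

*Proof.* Fix a permutation $\pi$ of $[N]$ and rotations $\rho_1,\dots,\rho_N\in\{0,\dots,\ell-1\}$. Given $(\mathbf x,Z)$, keep only the first participation in each of the first $\min\{O(\mathbf x),Z\}$ occupied cells. For a kept participation at offset $o\in\{0,\dots,L-1\}$ of cell $i$, place $s(c_0,\dots,c_{w-1})$ in block $\pi(i)$ at offset $(o+\rho_i)\bmod\ell$. Call the resulting vector $u(\mathbf x,Z)\in\mathbb R^{N\Lambda}$.

We claim that for any two outcomes,
$$\langle u(\mathbf x,Z),u(\mathbf x',Z')\rangle\le\langle s\mathbf C\mathbf x,s\mathbf C\mathbf x'\rangle.$$
Expand both sides over pairs of participations. All terms on the right are non-negative. A term on the left can be non-zero only for kept participations in a common cell, say at offsets $o$ and $o'$. Their columns are complete because $NL\le n-w$, so their term on the right is $s^2G_{o-o'}$. If both offsets or neither wrap around, the term on the left is the same. If exactly one wraps around, their new distance is $\ell-|o-o'|>w$, and the term on the left is zero. This proves the claim.

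By Lemma 2.1, both divergences between $u(\mathbf x,Z)+\mathbf z$ and $\mathbf z$ are at most $\delta_X(\varepsilon)$. By convexity, this remains true when $\pi$ and the $\rho_i$ are independent and uniform. The signal then occupies a uniformly random set of $\min\{O(\mathbf x),Z\}$ blocks, at independent uniform offsets. This output law is within total variation $\beta$ of $P_N$. ∎

It remains to bound $b$-min-sep by the product mechanism. Its signal can straddle any fixed block boundary, so we use all translates of a block at once.

**Lemma 4.3.** $\delta_{\rm bMS}(\varepsilon)\le\max\{H_{e^\varepsilon}(P_N,Q_N),H_{e^\varepsilon}(Q_N,P_N)\}$.

*Proof.* Let $T_m(u)$ be the maximum of $\mathbb E_{P_m}\phi$ over tests $0\le\phi\le1$ with $\mathbb E_{Q_m}\phi\le u$. It is concave in $u$ and non-decreasing in $u$ and $m$, and $T_0(u)=u$.

Let $(P,Q)$ be the pair (1) for $b$-min-sep. Since $\mathbf C\ge0$, its likelihood ratio is non-decreasing in every coordinate. Each of the two divergences is therefore attained by an increasing event or its complement. So it suffices to prove
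$$\mathbb E_Pf\le T_N(\mathbb E_Qf)\tag{2}$$
for every non-decreasing $f:\mathbb R^n\to[0,1]$.

*A supermartingale.* Continue the sampler and the output $y_t=s\sum_jc_{t-j}x_j+z_t$ past time $n$, and let $y_t$ be pure noise for $t\le0$. Define
$$M_t=\mathbb E_Q[f\mid y_{\le t}],\qquad m(t)=\max\{0,\lceil(n-t)/\Lambda\rceil\},\qquad h_t=T_{m(t)}(M_t).$$
Then $h_t$ is a $Q$-supermartingale, it is non-decreasing in $y$, and it equals $f$ for $t\ge n$. Let
$$W_j=\exp\Big(s\sum_tc_{t-j}y_t-\frac{s^2}2\Big),\qquad B_i=\frac1\ell\sum_{j=i}^{i+\ell-1}W_j.$$
The likelihood ratio of one block on coordinates $i,\dots,i+\Lambda-1$ is $1-q+qB_i$.

For $i\le n$ we have $m(i-1)=m(i+\Lambda-1)+1$. One way to test $m(i-1)$ blocks is to read the first block and then test the others at level $M_{i+\Lambda-1}$. Hence $\mathbb E_Q[(1-q+qB_i)h_{i+\Lambda-1}\mid y_{<i}]\le h_{i-1}$, that is,
$$\mathbb E_Q[(B_i-1)h_{i+\Lambda-1}\mid y_{<i}]\le q^{-1}\,\mathbb E_Q[h_{i-1}-h_{i+\Lambda-1}\mid y_{<i}].\tag{3}$$
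For $i>n$, both sides of (3) are zero.

*One participation.* Set $\tau_0=1-\ell$, and set $\tau_k=J_k+\Lambda-1$, where $J_k$ is the time of the $k$th participation. Condition on the outputs and the sampling history up to $\tau=\tau_k$, including the initial delay. No earlier participation affects any output after $\tau$.

The next participation time $J$ satisfies $J\ge\tau+\ell$. Write $a_j=\Pr[J=j]$ and $S_j=\Pr[J\ge j]$, so that $a_j\le pS_j$. Below, $\mathbb E$ denotes expectation under $Q$ given $y_{\le\tau}$. The conditional $P$-expectation of $h_{\tau_{k+1}}$ is $\sum_ja_j\mathbb E[W_jh_{j+\Lambda-1}]$.

Take $j\ge\tau+\ell$ and $j-\ell<i\le j$. Then $i>\tau$, and $W_j$ is determined by time $i+\Lambda-1\ge j$. Using the supermartingale property twice,
$$\mathbb E[W_jh_{j+\Lambda-1}]\le\mathbb E[W_jh_{i+\Lambda-1}]\le\mathbb Eh_j+\mathbb E[(W_j-1)h_{i+\Lambda-1}].$$
The last term is non-negative, because multiplying by $W_j$ shifts the mean of $y$ upward. Average over the $\ell$ values of $i$, sum against $a_j$, and use $a_j\le pS_i$ in that term. This gives
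$$\sum_ja_j\mathbb E[W_jh_{j+\Lambda-1}]\le\sum_ja_j\mathbb Eh_j+p\sum_{i>\tau}S_i\,\mathbb E[(B_i-1)h_{i+\Lambda-1}].\tag{4}$$

Let $d_t=\mathbb E[h_{t-1}-h_t]\ge0$. The first term on the right of (4) equals $h_\tau-\sum_{t>\tau}S_td_t$. For $t-\Lambda<i\le t$ we have $S_i\le(1-p)^{-\Lambda}S_t\le S_t/(1-p\Lambda)$. By (3), the second term is therefore at most
$$\frac{p\Lambda}{q(1-p\Lambda)}\sum_{t>\tau}S_td_t=\sum_{t>\tau}S_td_t.$$
So the right side of (4) is at most $h_\tau$.

*Conclusion.* We have shown that $h_{\tau_k}$ is a supermartingale under $P$. Since $\tau_n\ge n$, it follows that $\mathbb E_Pf\le T_{m(\tau_0)}(\mathbb E_Qf)$. Finally,
$$n-\tau_0<(N+2)L+2w\le N\Lambda$$
by the assumption on $N$. Hence $m(\tau_0)\le N$, which proves (2). ∎

*Proof of Theorem 4.1.* Combine the two lemmas. The rate is at least $(1/p+b)^{-1}=q/((1+3q)\Lambda)$. ∎

We now choose the cell length. The resulting parameters do not depend on $\sigma$, on $\varepsilon$, or on the entries of the band.

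**Corollary 4.4.** *Assume $K\ge4$ and $\lambda\le1$. Let $M=\lfloor\lambda^{-1/2}\rfloor$, $L=Mw$ and $b=2(M+2)w$.*

1. *There is a $b$-min-sep sampler of rate at least $p_0/(1+4\sqrt\lambda)^2$ whose privacy curve, at every noise level, lies nowhere above that of Poisson or cyclic Poisson subsampling at rate $p_0$.*
2. *For $\zeta\in(0,1/2)$, there is a $b$-min-sep sampler of rate at least $(1-2\zeta)p_0/(1+4\sqrt\lambda)^2$ such that, for every sampler $X$, every $\sigma$ and every $\varepsilon$,*
$$\delta_{\rm bMS}(\varepsilon)\le\delta_X(\varepsilon)+e^\varepsilon\Big(e^{-\zeta^2K/2}+\Pr_X\big[O(\mathbf x)<(1-\zeta)K\big]\Big).$$

*Proof.* We have $N>K/(M\lambda)-1/M-1$ and $\lambda(M+1)^2\le4\le K$. Hence $N\ge M+1$, as Theorem 4.1 requires.

For part 1, take $q=M\lambda/(1+M\lambda)$. Under either sampler, the cells are occupied independently, each with probability at least $q$. So $\beta=0$. The rate is at least
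$$\frac{p_0}{(1+2/M)(1+4M\lambda)}\ge\frac{p_0}{(1+4\sqrt\lambda)^2}.$$

For part 2, multiply this $q$ by $1-2\zeta$. By concavity, the rate bound retains at least a $1-2\zeta$ fraction of its value. Now $\mathbb EZ\le(1-2\zeta)K$, so a Chernoff bound gives $\Pr[Z>(1-\zeta)K]\le e^{-\zeta^2K/2}$. ∎

The last probability in part 2 is small for the usual samplers.

- Under balls-in-bins with $K$ epochs, $O(\mathbf x)\ge K-2$ always.
- For $K$-out-of-$n$ allocation, and for the cyclic and nested allocations of [MG26] with $w\mid n$, draw the participations one at a time. Each lands in an occupied cell, or beyond the last cell, with conditional probability at most $(K+1)L/n\le2\sqrt\lambda$. By Hoeffding's inequality, the probability in part 2 is at most $e^{-\zeta^2K/2}$ when $\zeta\ge4\sqrt\lambda$.

Suppose that $\lambda\to0$ and $K\gg1+\varepsilon+\log(1/\delta)$. Any $(\varepsilon,\delta)$ guarantee of these samplers is then matched by $b$-min-sep with the same noise, with $\delta$ multiplied by $1+o(1)$ and the batch size by $1-o(1)$.

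### 4.1 Comparison to Cyclic Poisson Subsampling

Part 1 of Corollary 4.4 establishes the dominance proposed in [DG26], up to a small reduction in batch size. At equal batch sizes the dominance fails.

**Proposition 4.5.** *Let $b\ge w\ge2$, $bp_0<1$ and $\varepsilon\ge0$, and give both samplers rate $p_0$. If $n$ is a large enough multiple of $w$ and $\sigma$ is then small enough, $\delta_{\rm bMS}(\varepsilon)>\delta_{\rm cyclic}(\varepsilon)$.*

*Proof.* As $\sigma\to0$, each curve tends to $1-\Pr[\mathbf x=0]$. The probability of $\mathbf x=0$ is $(1-wp_0)^{n/w}$ for cyclic Poisson. For $b$-min-sep it is at most $(1-p)^{n-b+1}$, where $p=p_0/(1-(b-1)p_0)$. The latter is smaller for large $n$, because
$$1-wp_0=\prod_{i=0}^{w-1}\Big(1-\frac{p_0}{1-ip_0}\Big)>(1-p)^w.\qquad∎$$

This example has large $\delta$, so it does not conflict with the experiments of [DG26].

## 5 Closed-Form Accounting for $b$-Min-Sep Subsampling

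We next compute the privacy cost of a participation when $bp$ is small. The analysis allows each example to change its own parameters during training.

> **Algorithm 1: adaptive $b$-min-sep subsampling, for one example.**
> **Parameters:** budget $\mu^2$ and separation $b\ge w$.
> Set $r=\mu^2$. After an optional initial delay, repeat:
> 1. Choose $p>0$ and $s\ge0$ with $p\chi(s)\le r$, and subtract $p\chi(s)$ from $r$. The choice may depend on the example, its sampling history and the outputs so far.
> 2. Join each successive batch with probability $p$, until sampled.
> 3. Contribute the gradient clipped to norm $\sigma s$, and skip the next $b-1$ iterations.

Different examples use independent coins, and only the noisy sums are released. The choice $s=0$ is always affordable.

**Theorem 5.1.** *For all $\mu,\bar s>0$ and $\eta\in(0,1/2)$ there is $\lambda_0>0$ such that the following holds for all $n$, $b$, $\mathbf C$, $\sigma$ and all dimensions. Suppose that the example on which two adjacent datasets differ follows Algorithm 1, always with $bp\le\lambda_0$ and $s\le\bar s$. Then the output distributions $P,Q$ satisfy, for every event $E$,*
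$$\Big|\Phi^{-1}\big(\eta+(1-2\eta)P(E)\big)-\Phi^{-1}\big(\eta+(1-2\eta)Q(E)\big)\Big|\le\sqrt{\eta+(1+\eta)\mu^2}.$$

At $\eta=0$, this inequality would be exactly $\mu$-Gaussian DP.

We first prove a moment bound. Let the $y_t$ be independent standard Gaussian vectors, and let $v_j$ be a function of $y_{<j}$ with $\|v_j\|\le s\le\bar s$. Define
$$W_j(t)=\exp\sum_{i=j}^t\Big(c_{i-j}\langle v_j,y_i\rangle-\tfrac12c_{i-j}^2\|v_j\|^2\Big),\qquad\Delta W_j(t)=W_j(t)-W_j(t-1).$$
This martingale equals $1$ before time $j$ and is constant from time $j+w-1$ on.

**Lemma 5.2.** *For constants $\theta_j\in[0,1]$, the sum $Y=\sum_j\theta_j\Delta W_j(t)$ satisfies $\mathbb EY^2\le\chi(s)$ and $\mathbb EY^4=O(\chi(s)^2)$. The implied constant depends only on $\bar s$.*

*Proof.* We have
$$\mathbb E[W_j(t)W_l(t)\mid y_{<t}]=W_j(t-1)W_l(t-1)\,e^{c_{t-j}c_{t-l}\langle v_j,v_l\rangle}.$$
Put $g_{jl}(t)=\sum_{i\le t}c_{i-j}c_{i-l}$. Induction gives $\mathbb E[W_j(t)W_l(t)]\le e^{s^2g_{jl}(t)}$, and hence
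$$\mathbb E[\Delta W_j(t)\Delta W_l(t)]\le e^{s^2g_{jl}(t)}-e^{s^2g_{jl}(t-1)}.$$
These bounds are non-negative. Along the diagonal $l-j=\tau$, they telescope to $e^{s^2G_\tau}-1$. Summing over $\tau$ proves the first claim.

Lognormal moments give $\|\Delta W_j(t)\|_4=O(sc_{t-j})$. So $\|Y\|_4^2=O(s^2\|c\|_1^2)$, and $s^2\|c\|_1^2=s^2\sum_\tau G_\tau\le\chi(s)$. ∎

*Proof of Theorem 5.1.* Let $Q$ correspond to the zeroed dataset. Implied constants depend only on $\mu$, $\bar s$ and $\eta$. On $[\eta,1-\eta]\times[0,\mu^2]$ define
$$\Psi(m,r)=\Phi\Big(\Phi^{-1}(m)+\sqrt{\eta+(1+\eta)r}\Big),\qquad\psi=\frac{\Psi_m^2}{2|\Psi_{mm}|},$$
where subscripts denote derivatives. On this compact set $\Psi$ is smooth, and $-\Psi_{mm}$ and $\psi$ are bounded below by positive constants. Differentiation gives $\Psi_r=(1+\eta)\psi$.

Let $f=\eta+(1-2\eta)\mathbf 1_E$. It suffices to prove
$$\mathbb E_Pf\le\Psi(\mathbb E_Qf,\mu^2),\tag{5}$$
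since the complement of $E$ gives the other sign.

By concavity we may condition on the coins of all other examples. Their contributions are then functions of past outputs. Subtract them and multiply by $\mathbf C/\sigma$. After this invertible causal change of variables, the output is $y_t=z_t$ under $Q$ and $y_t=\sum_jx_jc_{t-j}v_j+z_t$ under $P$, where $\sigma v_j$ is the example's clipped gradient. Continue the process past time $n$ with $v_j=0$ for $j>n$, and let $M_t=\mathbb E_Q[f\mid y_{\le t}]$.

*One round of the algorithm.* Condition on the full history at the start of a round, and relabel that time as $0$. Let $\pi=p\chi(s)$ be the charge and let $r$ be the budget after it is paid. Write $h(m)=\Psi(m,r)$, $\psi(m)=\psi(m,r)$ and $h_t=h(M_t)$.

The participation time $J$ has $\Pr[J=j]=pS_j$, where $S_j=(1-p)^{j-1}$. Let $v_j$ be the vector that the example would use if $J=j$. With $\mathbb E$ denoting expectation under $Q$,
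$$\mathbb E_Ph_{J+b-1}=\sum_{j\ge1}pS_j\,\mathbb E[W_j(j+b-1)h_{j+b-1}].$$

Put $R(m,m')=h(m)+h'(m)(m'-m)-h(m')\ge0$ and $R_t=R(M_{t-1},M_t)$. Since $W_j$ and $M$ are martingales,
$$\mathbb E[W_j(t)h_t-W_j(t-1)h_{t-1}]=\mathbb E[\Delta W_j(t)(h_t-h_{t-1})]-\mathbb E[W_j(t-1)R_t].$$
Sum over $1\le t\le j+b-1$. Keep the subtracted term only for $t\le j$, where $W_j(t-1)=1$. Since $\sum_{j\ge t}pS_j=S_t$, we obtain
$$\mathbb E_Ph_{J+b-1}-h_0\le\sum_{t\ge1}S_t\,\mathbb E[\xi_t(h_t-h_{t-1})-R_t],\qquad\xi_t=p\sum_{j\ge1}\frac{S_j}{S_t}\Delta W_j(t).\tag{6}$$
Only $t-b<j\le t$ contribute to $\xi_t$, and for these $S_j/S_t\le1/(1-\lambda_0)$. For $\lambda_0\le1/2$, Lemma 5.2 gives
$$\mathbb E\xi_t^2\le\frac{p\pi}{(1-\lambda_0)^2},\qquad\|\xi_t\|_4^2=O(p\pi).\tag{7}$$

*A pointwise bound.* For every real $\xi$,
$$\xi(h(m')-h(m))-R(m,m')\le\psi(m)\xi^2+O(|\xi|^3).\tag{8}$$
To see this, put $u=m'-m$. Since $h$ is Lipschitz and strongly concave, the left side is non-positive unless $u=O(|\xi|)$. In that range it equals $\xi h'(m)u+\frac12h''(m)u^2+O(|\xi|^3)$. The maximum of this quadratic over $u$ is $\psi(m)\xi^2$.

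*Summing.* Let $A=1+\eta/4$ and $V=\sum_tS_t\mathbb ER_t$. Apply (8) with $\xi=A\xi_t$ and divide by $A$. Use (7), the identity $\sum_tS_t=1/p$, and the Lipschitz continuity of $\psi$. The right side of (6) is then at most
$$-(1-A^{-1})V+\frac{A\psi(M_0)\pi}{(1-\lambda_0)^2}+O(\pi)\sum_tpS_t\|M_{t-1}-M_0\|_2+O(\pi^{3/2}).$$
By Cauchy–Schwarz, orthogonality of martingale increments, and strong concavity,
$$\Big(\sum_tpS_t\|M_{t-1}-M_0\|_2\Big)^2\le\sum_tS_{t+1}\mathbb E(M_t-M_{t-1})^2=O(V).$$
Moreover $O(\pi)\sqrt V-(1-A^{-1})V\le O(\pi^2)$, and $\pi\le2\lambda_0e^{\bar s^2}$. For small enough $\lambda_0$ we conclude that
$$\mathbb E_Ph_{J+b-1}-h_0\le(1+\eta/2)\psi(M_0)\pi\le\Psi(M_0,r+\pi)-\Psi(M_0,r).$$

Thus the $P$-expectation of $\Psi(M_t,\text{remaining budget})$ does not increase over a round. By concavity it does not increase during the initial delay either. After $n$ rounds $M_t=f$, and $\Psi(f,r)\ge f$. This proves (5). ∎

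## 6 Arbitrary Samplers and the Multi-Attribution Setting

In the multi-attribution setting [GMM+25], an example may belong to several users, and adjacent datasets differ by zeroing all examples of one user. Let $g$ be the largest number of examples of any user. Example-level privacy is the case $g=1$. A sampler may use the attribution graph and may couple different examples in any way.

**Theorem 6.1.** *Fix $g\ge1$ and $\bar s>0$. Consider a sequence of instances with $b\ge w$, $s=1/\sigma\le\bar s$, and*
$$bp_0\to0,\qquad np_0^2\,\chi(s)\to\mu^2\in(0,\infty).$$
*For every $\varepsilon\ge0$, the user-level privacy curves satisfy the following.*

1. *Running $b$-min-sep at rate $p_0$, independently for each example, gives $\delta(\varepsilon)\to\delta^{\rm G}_{g\mu}(\varepsilon)$.*
2. *Suppose that a sampler uses each example at least $(1-o(1))K$ times in iterations $w+1,\dots,n-2w$, with probability $1-o(1)$ for each example. Then $\liminf\delta(\varepsilon)\ge\delta^{\rm G}_{g\mu}(\varepsilon)$.*

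Some condition on participation counts is needed. For $g=1$, discarding a random half of the data gives $\delta\le1/2$ at any rate.

*Proof.* Write $\chi=\chi(s)$. We have $p_0\chi\le2wp_0e^{\bar s^2}\to0$ and $Kp_0\chi\to\mu^2$. Hence $K\to\infty$ and $w/n\to0$.

*Part 2.* Choose a user with $g$ examples. Give these examples gradient $1$ and all others gradient $0$. The outputs are then the pair (1), with $\mathbf x$ the sum of their participation vectors. We use one test against all samplers. It is a correlated version of a statistic from sparse signal detection [Ing97]:
$$U(y)=p_0\sum_{i=1}^{n-w+1}(W_i(y)-1),\qquad W_i(y)=\exp\Big(s\sum_tc_{t-i}y_t-\frac{s^2}2\Big).$$

Under $Q$, $\mathrm{Cov}(W_i,W_l)=e^{s^2G_{i-l}}-1$. So $\mathrm{Var}\,U=(n-O(w))p_0^2\chi\to\mu^2$. Write $U=\sum_tD_t$, with martingale differences $D_t=p_0\sum_i\Delta W_i(t)$. Lemma 5.2 gives $\mathbb ED_t^4=O(n^{-2})$, so $\mathbb E\max_tD_t^2\to0$. Each $D_t$ depends on at most $w$ consecutive coordinates, so $\mathrm{Var}\sum_tD_t^2=O(w/n)$. Hence $\sum_tD_t^2\to\mu^2$ in probability. By the martingale central limit theorem [McL74], these two limits imply $U(\mathbf z)\Rightarrow\mathcal N(0,\mu^2)$.

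Under $P$, condition on $\mathbf x$. We have
$$U(\mathbf z+s\mathbf C\mathbf x)-U(\mathbf z)=p_0\sum_iu_iW_i(\mathbf z),\qquad u_i=\exp\Big(s^2\sum_jx_jG_{i-j}\Big)-1.\tag{9}$$
This is non-decreasing in $\mathbf x$. To bound it below, we may therefore assume that $\mathbf x$ is supported on $[w+1,n-2w]$ and has total $(g-o(1))K$. Put $a_i=\sum_jx_j(e^{s^2G_{i-j}}-1)$. Then
$$p_0\sum_ia_i\to g\mu^2,\qquad u_i\ge a_i,\qquad u_i\ge\exp\big(e^{-\bar s^2}a_i\big)-1.$$

Call $i$ *light* if $a_i\le\sqrt K$, and *heavy* otherwise. The sum $p_0\sum_{\rm light}a_iW_i$ has mean $p_0\sum_{\rm light}a_i$. Its variance is at most $p_0^2\sqrt K\chi\sum_ia_i=O(K^{-1/2})$.

For heavy $i$, the ratio $u_i/a_i$ tends to infinity uniformly. The $a_i$-weighted average of the heavy $W_i$ is at least the exponential of the same average of $\log W_i$. That exponent is Gaussian, with mean $-s^2/2$ and variance at most $s^2$. Hence $\sum_{\rm heavy}u_iW_i\ge\sum_{\rm heavy}a_i$ with probability $1-o(1)$.

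So (9) is at least $g\mu^2-o(1)$ with probability $1-o(1)$, uniformly over such $\mathbf x$. For any fixed $t$, the event $\{U>\mu t\}$ has $Q$-probability $\Phi(-t)+o(1)$ and $P$-probability at least $\Phi(g\mu-t)-o(1)$. Optimizing over $t$ proves part 2.

*Part 1.* Here $p/p_0\to1$. Generate $b$-min-sep from independent coins of bias $p$. With probability $1-o(1)$ there are $(1+o(1))K$ heads, and only $o(K)$ of them lie outside $[w+1,n-2w]$. A head is unused only if it falls in the first $b$ iterations or follows another head within $b$ iterations. The expected number of these is at most $bp+nbp^2=o(K)$. So part 2 applies and gives the lower bound.

For the upper bound, fix $\eta$. Let the examples of the differing user follow Algorithm 1 with budget $\mu^2+\eta$. They use $(p,1/\sigma)$ while it is affordable and $s=0$ afterward. The unmodified run incurs total charge $\mu^2+o(1)$ with probability $1-o(1)$, so this change moves the output by $o(1)$ in total variation.

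Zero out these examples one at a time, and add the at most $g$ inequalities given by Theorem 5.1. Pass to the limit and then let $\eta\to0$. Uniformly in $E$, and in both orders of the pair,
$$P(E)\le\Phi\big(\Phi^{-1}(Q(E))+g\mu\big)+o(1).$$
This gives $\limsup\delta(\varepsilon)\le\delta^{\rm G}_{g\mu}(\varepsilon)$. ∎

**Multi-attribution:** The optimal sampler in part 1 never consults the attribution graph. In this regime, the blocking of examples that share a user, proposed in [DG26], cannot improve the limiting curve at a given participation count.

**The gain over cyclic Poisson:** The standard guarantee for cyclic Poisson is that of DP-SGD with $n/w$ steps at rate $wp_0$. In Theorem 6.1, this corresponds to replacing $\chi(s)$ by $w(e^{s^2}-1)$. Convexity gives
$$\chi(s)\le\|c\|_1^2\,(e^{s^2}-1)\le w(e^{s^2}-1),$$
and at least one inequality is strict when $w\ge2$. For a long flat band, $\chi(s)/w\to2\big((e^{s^2}-1)/s^2-1\big)$. The ratio of the two values of $\mu^2$ then tends to $1$ as $\sigma\to\infty$, is about $2.2$ at $\sigma=1/2$, and grows like $1/(2\sigma^2)$ as $\sigma$ decreases. At low load, this fills in the range between the two limits considered in [DG26].
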